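\documentclass[conference]{IEEEtran}

\usepackage{cite}
\usepackage{amssymb, amsmath, amsthm}

\newcommand{\E}{\mathbb{E}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cY}{\mathcal{Y}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\Joint}{\mathcal{P}(\mathcal{X},\mathcal{Y})}
\newcommand{\Rules}{\mathcal{P}(\mathcal{Y}|\mathcal{X})}
\newcommand{\veps}{\varepsilon}
\newcommand*\dif{\mathop{}\!\mathrm{d}}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}

\begin{document}

\title{A Short Proof of the Robust Learning\\ Minimax Theorem via Additive Smoothing}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Wang, Aeron, Rakin, Koike-Akino, and Moulin showed that the least worst-case cross-entropy loss of a classifier, over a closed, convex set of data distributions, equals the largest conditional entropy in that set. We give a short proof that constructs an optimal classifier. Add a small constant to every probability, maximize the conditional entropy, and take the posterior. The first-order condition at the maximum bounds the loss of this posterior against all admissible distributions at once, and the theorem follows as the constant tends to zero. No minimax, separation, or fixed point theorem is used. The same inequality also gives the extension to arbitrary feature alphabets.
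\end{abstract}

\section{Introduction}

The sensitivity of classifiers to adversarial examples~\cite{szegedy} has led to learning formulations in which the classifier plays against an opponent who perturbs the data~\cite{madry}.
Wang, Aeron, Rakin, Koike-Akino, and Moulin~\cite{wang} found the value of this game when the loss is cross-entropy, every decision rule $q$ is allowed, and the opponent chooses the distribution $p$ of the features $X$ and label $Y$ from a closed, convex set $\cD$.
Writing $\cL(p,q)$ for the expected loss and $H(p)$ for the conditional entropy of $Y$ given $X$, their main theorem states that
\begin{align*}
\min_q \max_{p \in \cD} \cL(p,q) = \max_{p \in \cD} \min_q \cL(p,q) = \max_{p \in \cD} H(p).
\end{align*}
This ties robust learning to the privacy-utility problem of~\cite{calmon}.

The proof in~\cite{wang} adapts a proof of a general minimax theorem~\cite{pollard}.
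It reduces to finitely many distributions by compactness, treats two distributions by contradiction, and then uses induction.
The equality is also obtained in~\cite{mazuelas}, by quoting a general minimax theorem.
A more direct approach, familiar from the maximum entropy literature~\cite{topsoe, grunwald, farnia}, takes the posterior of a maximizer of $H$ and applies first-order optimality.
However, the maximizer may give zero probability to features that the opponent can still produce.
Its posterior is undefined there, and an arbitrary completion need not be robust.
As shown in~\cite{wang}, such features can invalidate the continuity assumption made in~\cite{farnia}.

We observe that the direct approach proves the whole theorem if a constant $\veps > 0$ is added to every entry of $p$ \emph{before} maximizing.
Let $p_\veps$ maximize $H(p+\veps)$ over $\cD$, and let $q_\veps$ be the posterior of $p_\veps + \veps$.
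The gradient of $H$ at $p_\veps + \veps$ is $-\log q_\veps$, so
\begin{align*}
\cL(p,q_\veps) \leq \cL(p_\veps,q_\veps) \leq H(p_\veps + \veps) \quad \text{for all } p \in \cD,
\end{align*}
and any limit point of $(p_\veps, q_\veps)$ as $\veps \to 0$ is a saddle point.

Theorems~\ref{thm:minimax} and~\ref{thm:general} and Corollary~\ref{cor:soln} below are the results with the same numbers in~\cite{wang}, and our contribution is the proof.
Its ingredients are classical.
Additive smoothing goes back to Laplace, and regularizing a game to make best responses unique is a standard device~\cite{karlin, ekeland}.
The saving comes from the fact that additive smoothing regularizes this game while leaving the formula for its objective unchanged, so that one differentiation does the work.
A detailed comparison is given in the Appendix, Section~\ref{sec:differences}.

\textbf{Notation:}
The joint distributions on $\cX \times \cY$ form the set $\Joint$, and the decision rules $q(y|x)$, i.e., conditional distributions of the label given the features, form the set $\Rules$.
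Logarithms are natural, with $0 \log 0 = 0$ and $-\log 0 = \infty$.
Alphabets are finite, except in Sections~\ref{sec:arbitrary} and~\ref{sec:general_proof}.

\section{The Robust Learning Problem}

\subsection{Distributional Constraints}

The opponent is described by a nonempty, closed, convex set $\cD \subset \Joint$.
For example, suppose that the features of a fixed source are passed through a channel, chosen subject to a limit on the maximum or expected distortion.
The admissible channels form a compact, convex set.
The joint distribution of the perturbed features and the label is linear in the channel, so it ranges over a set $\cD$ of this kind.

\subsection{Cross-Entropy Loss}

It is convenient to define the loss for any nonnegative array $r = (r(x,y))$, whether or not its entries sum to one:
\begin{align*}
\cL(r,q) := -\sum_{x,y} r(x,y) \log q(y|x).
\end{align*}
For fixed $r$, this is a continuous function from $\Rules$ to $[0,\infty]$.
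For a distribution $p$, it equals $\E_p[-\log q(Y|X)]$.
Optimal robust learning asks for a rule $q$ whose worst-case loss $\max_{p \in \cD} \cL(p,q)$ is least.

\section{The Privacy-Utility Problem}

In the privacy-utility problem~\cite{calmon}, the distribution is chosen first, with the aim of hiding $Y$, and the rule responds to it.
The best response is the posterior.
For a nonnegative array $r$, let $r(x) := \sum_y r(x,y)$, and call $r(y|x) := r(x,y)/r(x)$ its posterior wherever $r(x) > 0$.
The loss of the posterior against $r$ itself is
\begin{align} \label{eqn:entropy}
H(r) := \sum_x r(x) \log r(x) - \sum_{x,y} r(x,y) \log r(x,y).
\end{align}
This function is continuous on all nonnegative arrays, and on distributions it is the conditional entropy $H(Y|X)$.

\begin{lemma}[Gibbs' inequality] \label{lem:gibbs}
For $p \in \Joint$ and $q \in \Rules$, we have $\cL(p,q) \geq H(p)$, with equality if and only if $q(\cdot|x) = p(\cdot|x)$ whenever $p(x) > 0$.
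In particular, $\min_q \cL(p,q) = H(p)$.
\end{lemma}
\begin{proof}
The ratio $\rho := q(Y|X)/p(Y|X)$ has $\E_p[\rho] \leq 1$.
Since $-\log \rho \geq 1 - \rho$, we get $\cL(p,q) \geq H(p) + 1 - \E_p[\rho] \geq H(p)$.
Equality holds exactly when $\rho = 1$ almost surely, which is the stated condition, since $q(\cdot|x)$ and $p(\cdot|x)$ both sum to one.
\end{proof}

\section{Main Results -- Duality via Additive Smoothing}

The two orders of play give the same value.

\begin{theorem}[{\cite[Thm.~1]{wang}}] \label{thm:minimax}
Let $\cX$ and $\cY$ be finite, and let $\cD \subset \Joint$ be nonempty, closed, and convex.
Then
\begin{align}
&\min_{q \in \Rules} \max_{p \in \cD} \cL(p,q) \label{eqn:minimax} \\
&\qquad = \max_{p \in \cD} \min_{q \in \Rules} \cL(p,q) \label{eqn:maximin} \\
&\qquad = \max_{p \in \cD} H(p) =: h^* \leq \log |\cY|, \label{eqn:maxent}
\end{align}
with every extremum attained.
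The minimizers in~\eqref{eqn:minimax} form the nonempty set $\bigcap_{p \in \cD} Q(p)$, where
\begin{align*}
Q(p) := \{ q \in \Rules : \cL(p,q) \leq h^* \}.
\end{align*}
\end{theorem}
\begin{proof}
Given in Section~\ref{sec:minimax_proof} of the Appendix.
\end{proof}

The maximizers of $H$ determine a robust rule on all the features to which they give positive probability.

\begin{corollary}[{\cite[Cor.~1]{wang}}] \label{cor:soln}
Let $\cD^*$ be the set of maximizers in~\eqref{eqn:maxent}.
For $p \in \cD^*$, the set $Q(p)$ consists of the rules with $q(y|x) p(x) = p(x,y)$ for all $(x,y)$.
If every $x$ has positive probability under some member of $\cD^*$, then $\bigcap_{p \in \cD^*} Q(p) = \bigcap_{p \in \cD} Q(p)$, and this set is a single rule.
\end{corollary}
\begin{proof}
The first claim is the equality case of Lemma~\ref{lem:gibbs}.
Under the further hypothesis, $\bigcap_{p \in \cD^*} Q(p)$ therefore has at most one element, and it contains the nonempty set $\bigcap_{p \in \cD} Q(p)$.
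\end{proof}

\subsection{Extension to Arbitrary Alphabets} \label{sec:arbitrary}

Now let $\cX$ be any measurable space, let $\cY$ be finite or countable, and put $H(p) := \E_p[-\log p(Y|X)]$.
For continuous features, the argument in~\cite{wang} enlarges the set of Markov kernels to the compact set of generalized decision rules.

\begin{definition}[\cite{lecam, strasser}]
A \emph{generalized rule} is a bilinear form $\beta(f,\varphi)$, in a bounded function $f$ on $\cY$ and a finite signed measure $\varphi$ on $\cX$, such that $|\beta(f,\varphi)| \leq \|f\|_\infty \|\varphi\|_{TV}$, $\beta(1,\varphi) = \varphi(\cX)$, and $\beta(f,\varphi) \geq 0$ for $f, \varphi \geq 0$.
We write $\cM$ for the set of all generalized rules.
\end{definition}

A Markov kernel $q$ gives the form $\int \sum_y f(y) q(y|x) \dif\varphi(x)$.
The loss of a generalized rule is left implicit in~\cite{wang}, so we spell it out.
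Given $\beta \in \cM$ and a distribution $p$ with feature marginal $p_X$, the Radon--Nikodym theorem provides functions $q_{\beta,p}(y|\cdot) \geq 0$, unique up to $p_X$-null sets, with
\begin{align} \label{eqn:density}
\beta(1_{\{y\}}, g\, p_X) = \int g(x)\, q_{\beta,p}(y|x) \dif p_X(x)
\end{align}
for all bounded, measurable $g$.
Positivity and normalization of $\beta$ give $\sum_y q_{\beta,p}(y|x) \leq 1$ almost everywhere.
We set $\cL(p,\beta) := \E_p[-\log q_{\beta,p}(Y|X)]$, which is the usual loss when $\beta$ comes from a kernel.

\begin{theorem}[{cf.~\cite[Thm.~2]{wang}}] \label{thm:general}
For every nonempty, convex set $\cD$ of distributions on $\cX \times \cY$, closed or not,
\begin{align*}
\min_{\beta \in \cM} \sup_{p \in \cD} \cL(p,\beta) = \sup_{p \in \cD} H(p).
\end{align*}
\end{theorem}
\begin{proof}
Given in Section~\ref{sec:general_proof} of the Appendix.
\end{proof}

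\begin{remark}
Kernels alone do not suffice, as a standard example from hypothesis testing shows (see~\cite{larsson} for the parallel role of generalized tests).
On $[0,1] \times \{0,1\}$, let $\cD$ be the convex hull of the point masses at the pairs $(x,0)$ and the uniform distribution on $[0,1] \times \{1\}$.
Then $H = 0$ on $\cD$.
Yet a kernel has either $q(0|x) \leq 1/2$ for some $x$ or $q(1|x) \leq 1/2$ for all $x$, so its worst-case loss is at least $\log 2$.
\end{remark}

\section{Implications of the Proof}

We return to finite alphabets, and examine the rules
\begin{align} \label{eqn:rule}
q_\veps(y|x) = \frac{p_\veps(x,y) + \veps}{p_\veps(x) + \veps |\cY|},
\quad p_\veps \in \mathop{\arg\max}_{p \in \cD} H(p + \veps),
\end{align}
that are constructed in the proof of Theorem~\ref{thm:minimax}.
That proof does not depend on this section.

\subsection{Necessity of Smoothing Before Maximizing} \label{sec:example}

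Smoothing a maximizer of $H$ afterwards does not work.
Take $\cX = \cY = \{0,1\}$, and define distributions $a$ and $b$ by $a(0,0) = 2/3$, $a(0,1) = 1/3$, and $b(1,1) = 1$.
Let $\cD$ be the segment of mixtures $(1-t)a + tb$.
Their conditional entropy is $(1-t)H(a)$, so $a$ is the only maximizer, and $h^* = H(a) < \log 2$.
The robust rules are those with
\begin{align*}
q(1|0) = 1/3, \qquad q(1|1) \geq e^{-h^*} > 1/2.
\end{align*}
The posterior of $a + \veps$ is uniform at $x = 1$, and hence loses $\log 2$ against $b$, however small $\veps$ is.

In contrast, write $p_\veps = (1 - t_\veps) a + t_\veps b$ in~\eqref{eqn:rule}.
Every limit point of $p_\veps$ maximizes $H$, so $t_\veps \to 0$.
Also, $t_\veps > 0$ for small $\veps$, since the derivative of the smoothed objective at $t = 0$ tends to $\log 2 - h^* > 0$.
The derivative therefore vanishes at $t_\veps$, which gives $\cL(b,q_\veps) = \cL(a,q_\veps) \to h^*$, that is,
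\begin{align*}
q_\veps(1|1) = \frac{t_\veps + \veps}{t_\veps + 2\veps} \to e^{-h^*}.
\end{align*}
Thus, the smoothed problem places a mass of order $\veps$ on the missing feature, and this mass selects a robust prediction there.

\subsection{Tradeoff between Expected and Pointwise Loss}

A fixed $\veps > 0$ already gives a nearly optimal rule.
Wherever $p_\veps(x,y) > 0$, it follows from~\eqref{eqn:rule} that
\begin{align*}
\log \frac{p_\veps(y|x)}{q_\veps(y|x)} \leq \log \Big( 1 + \frac{\veps |\cY|}{p_\veps(x)} \Big) \leq \frac{\veps |\cY|}{p_\veps(x)}.
\end{align*}
Averaging under $p_\veps$ and using the first inequality of~\eqref{eqn:key}, we get
\begin{align*}
\max_{p \in \cD} \cL(p,q_\veps) = \cL(p_\veps,q_\veps) \leq h^* + \veps |\cX| |\cY|.
\end{align*}
In exchange for this excess, the loss $-\log q_\veps(y|x)$ on any single example is at most $\log(|\cY| + 1/\veps)$.
The rule thus retains a guarantee against attacks outside of $\cD$.

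\section{Proof of Theorem~\ref{thm:minimax}} \label{sec:minimax_proof}

\begin{proof}
At an array $r$ with positive entries, the function~\eqref{eqn:entropy} is smooth, and
\begin{align} \label{eqn:gradient}
\frac{\partial H}{\partial r(x,y)} = \log r(x) - \log r(x,y) = -\log r(y|x).
\end{align}
For $\veps > 0$, let $p_\veps$ maximize $H(p + \veps)$ over the compact set $\cD$, where $\veps$ is added to every entry, and let $q_\veps$ be the posterior of $p_\veps + \veps$.
For any $p \in \cD$, the segment from $p_\veps$ to $p$ lies in $\cD$, so the derivative of the objective at $p_\veps$ in the direction $p - p_\veps$ is at most zero.
By~\eqref{eqn:gradient}, this derivative is $\cL(p,q_\veps) - \cL(p_\veps,q_\veps)$.
Since $-\log q_\veps \geq 0$, we obtain
\begin{align} \label{eqn:key}
\cL(p,q_\veps) \leq \cL(p_\veps,q_\veps) \leq \cL(p_\veps + \veps, q_\veps) = H(p_\veps + \veps).
\end{align}
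By compactness, $(p_\veps,q_\veps)$ converges to some $(p^*,q^*) \in \cD \times \Rules$ along a sequence $\veps \to 0$.
Passing to the limit in~\eqref{eqn:key} gives the middle inequality below, and Lemma~\ref{lem:gibbs} gives the outer two: for all $p \in \cD$ and $q \in \Rules$,
\begin{align} \label{eqn:saddle}
H(p) \leq \cL(p,q^*) \leq H(p^*) \leq \cL(p^*,q).
\end{align}

The theorem can now be read from~\eqref{eqn:saddle}.
The distribution $p^*$ maximizes $H(p) = \min_q \cL(p,q)$, so~\eqref{eqn:maximin} equals $H(p^*) = h^*$, and the uniform $q$ shows that $h^* \leq \log |\cY|$.
The worst-case loss is at least $h^*$ for every rule, and at most $h^*$ for $q^*$.
Hence~\eqref{eqn:minimax} equals $h^*$, and its minimizers are the rules in $\bigcap_{p \in \cD} Q(p)$, one of which is $q^*$.
Finally, the inner maximum in~\eqref{eqn:minimax} is attained for every $q$, since $\cL(\cdot,q)$ is either infinite somewhere on $\cD$ or agrees on $\cD$ with a linear function.
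\end{proof}

\section{Proof of Theorem~\ref{thm:general}} \label{sec:general_proof}

For finitely many distributions, we repeat the argument for~\eqref{eqn:key}, now smoothing the mixture weights.
The passage from finite families to all of $\cD$ is the usual compactness argument of decision theory~\cite{lecam, strasser, haussler}, which we include in full.

\begin{proof}
Let $h^* := \sup_{p \in \cD} H(p)$.
The proof of the inequality in Lemma~\ref{lem:gibbs} applies unchanged to these alphabets, and needs only $\sum_y q(y|x) \leq 1$.
Thus, $\cL(p,\beta) \geq H(p)$ for all $\beta \in \cM$.
It remains to find, when $h^* < \infty$, a $\beta$ with $\cL(p,\beta) \leq h^*$ for all $p \in \cD$.

\emph{Finite families.}
Fix $p_1, \ldots, p_k \in \cD$.
Let $f_i(\cdot,y)$ be the density of $p_i(\cdot \times \{y\})$ with respect to the sum of their feature marginals, chosen so that $f_i(x) := \sum_y f_i(x,y) \leq 1$.
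For $\lambda \in (0,\infty)^k$, define the kernel
\begin{align*}
q_\lambda(y|x) := \frac{\sum_i \lambda_i f_i(x,y)}{\sum_i \lambda_i f_i(x)},
\end{align*}
using one fixed distribution on $\cY$ wherever all $f_i(x)$ vanish.
This is the posterior of the mixture $\sum_i \lambda_i p_i / \sum_i \lambda_i$, which lies in $\cD$.
With $\ell_i(\lambda) := \cL(p_i,q_\lambda) \geq 0$, we therefore have
\begin{align*}
G(\lambda) := \lambda \cdot \ell(\lambda) \leq h^* \sum_i \lambda_i,
\end{align*}
so each $\ell_i$ is finite.
It is also continuous, since changing each weight by a factor in $[e^{-\delta}, e^{\delta}]$ changes $q_\lambda$ by a factor in $[e^{-2\delta}, e^{2\delta}]$.
Gibbs' inequality says that $G(\lambda') \leq \lambda' \cdot \ell(\lambda)$ and $G(\lambda) \leq \lambda \cdot \ell(\lambda')$, that is,
\begin{align*}
(\lambda' - \lambda) \cdot \ell(\lambda') \leq G(\lambda') - G(\lambda) \leq (\lambda' - \lambda) \cdot \ell(\lambda).
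\end{align*}
Hence $G$ is differentiable with gradient $\ell$.
Let $w$ maximize $G(w + \veps)$ over probability vectors, and put $\lambda = w + \veps$.
The derivative toward the $i$th vertex is at most zero, so
\begin{align} \label{eqn:finite}
\cL(p_i,q_\lambda) \leq w \cdot \ell(\lambda) \leq G(\lambda) \leq (1 + k\veps) h^*
\end{align}
for all $i$, with $\veps > 0$ arbitrary.

\emph{Compactness.}
Under pointwise convergence, $\cM$ is a closed subset of a product of compact intervals, and so is compact by Tychonoff's theorem.
We check that $\cL(p,\cdot)$ is lower semicontinuous.
For $t \in [0,1]$ and $s \geq 1$, we have $-\log t \geq 1 + \log s - st$, and for $s = \min\{n, 1/t\}$ the right side is at least $\min\{\log n, -\log t\}$.
Writing $p^y := p(\cdot \times \{y\})$, monotone convergence and~\eqref{eqn:density} then give
\begin{align*}
\cL(p,\beta) = \sum_y \sup_s \Big[ \int (1 + \log s) \dif p^y - \beta(1_{\{y\}}, s\, p^y) \Big],
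\end{align*}
where $s$ ranges over bounded, measurable functions from $\cX$ to $[1,\infty)$.
Each summand is nonnegative and is a supremum of continuous functions of $\beta$, so the sum is lower semicontinuous.
The sets $\{\beta \in \cM : \cL(p,\beta) \leq h^* + \delta\}$, for $p \in \cD$ and $\delta > 0$, are therefore closed.
Any finitely many of them intersect, by~\eqref{eqn:finite}.
Hence they have a common point, which is the required $\beta$.
\end{proof}

\section{Differences versus Earlier Proofs} \label{sec:differences}

\emph{Proofs through general theorems.}
The proof of Theorem~\ref{thm:minimax} in~\cite{wang} shows that the sets $Q(p)$ have the finite intersection property.
If two of them were disjoint, a suitable mixture of rules would lead to a mixture of distributions with conditional entropy above $h^*$, and this argument is then repeated on successively smaller sets of rules.
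Inequality~\eqref{eqn:key} and its limit replace all of these steps.
Other treatments leave the corresponding work to a quoted theorem.
A general minimax theorem is invoked in~\cite[Thm.~1]{mazuelas}, and also in the proof of Theorem~\ref{thm:general} in~\cite{wang}.
For $|\cX| = 1$, the proof of~\cite[Thm.~4.1]{kurihara} applies Sion's theorem~\cite{sion} to rules bounded away from zero and then removes the bound.
For finite, continuous losses, the proof of~\cite[Thm.~1]{wu} uses Kakutani's theorem.
Section~\ref{sec:minimax_proof} uses only the derivative of $t \log t$, the bound $\log t \leq t - 1$, and compactness in Euclidean space.

\emph{Proofs through first-order optimality.}
The idea of comparing a maximum entropy distribution with nearby mixtures comes from the work of Tops{\o}e~\cite{topsoe} and of Gr\"unwald and Dawid~\cite{grunwald}, which Farnia and Tse~\cite{farnia} carried over to conditional entropy.
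Their conditional results assume either a bounded loss~\cite[Thm.~1.A]{farnia} or continuity of Bayes rules~\cite[Thm.~1.B]{farnia}.
The latter concludes that every Bayes rule of a maximizer is robust, which fails in the example of Section~\ref{sec:example}.
Smoothing moves the whole problem to positive arrays, where no such assumption is needed.

\emph{Proofs through regularization.}
By Lemma~\ref{lem:gibbs} and scaling,
\begin{align*}
H(p + \veps) = \min_{q \in \Rules} \Big[ \cL(p,q) - \veps \sum_{x,y} \log q(y|x) \Big].
\end{align*}
Smoothing thus amounts to a strictly convex penalty on the rule, and our argument follows the plan of the classical perturbation proof of the convex-concave minimax theorem~\cite{karlin}, \cite[Ch.~VI]{ekeland}.
That proof works with finite payoffs.
It shows that the penalized best response exists, is unique, and varies continuously along segments, and it takes a limit along each segment to reach the saddle inequality before removing the penalty.
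With the logarithmic penalty above, the penalized value is the explicit function~\eqref{eqn:entropy} at a shifted argument.
The analysis of best responses then reduces to the single formula~\eqref{eqn:gradient}, and infinite losses need no separate truncation.

\end{document}
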